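# Minimax Limits for the Identification of FIR Systems from Binary Output Measurements in Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—This study determines how fast a Finite Impulse Response (FIR) system of fixed order and known norm can be identified through a binary sensor. The noise is stationary and independent of the input, with arbitrary dependence in time. The input is first taken Gaussian, with a known spectrum bounded above and away from zero, and $S$ denotes the worst-case signal to noise ratio. If the noise has a Gaussian marginal, the minimax mean-square error is $N^{-\min(1,S)+o(1)}$. The correlation algorithm achieves only $N^{-\min(1,S/2)+o(1)}$, a loss of 3 dB which a weighted correlation removes. If only the noise variance is bounded, the minimax error is $(1+o(1))/(2S\ln N)$. For this second class and a bounded expected input power, the best open-loop experiment has an error of order $(\ln N)/N$, and the best feedback experiment an error of order $1/N$.

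**Index Terms**—System Identification, Binary Measurements, FIR system, Minimax Lower Bounds, Input Design.

## I. INTRODUCTION

A binary sensor is informative only when the input can move the output across the threshold. Independent noise samples soon return to the range where this is possible. A slow disturbance can stay outside that range for the whole experiment. This study quantifies the resulting loss.

Identification from binary data was first developed for independent noise of known distribution, see for instance [2] and [3]. Mixing noise is treated in [4]. In [5] no mixing is needed and a mean-square rate $\mathcal O(N^{-2/3})$ is obtained, but the noise must have median zero given the past, which excludes slow disturbances. With Gaussian inputs, Bussgang's identity [6] makes the noise distribution unnecessary, and correlation gives the rate $\mathcal O(N^{-1})$ for independent samples [7]. Mestrah, Oualla, Pouliquen and Pigeon [1] state this rate for their correlation algorithm with a colored input and no condition on the memory of the stationary noise.

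Our first contribution is to find the optimal rates for Gaussian inputs when that memory is unrestricted. For noise with a Gaussian marginal, the rate $N^{-1}$ is attainable above 0 dB and unattainable below, whatever the algorithm. For the algorithm of [1] the transition is at 3 dB, and we give a modification with the optimal exponent at every noise level. For noise of bounded variance the optimal rate is only $1/\ln N$, and we find its exact constant.

Our second contribution is to find how much a better input can gain against noise of bounded variance. Under a bound on the expected power, the optimal rate is $(\ln N)/N$ in open loop and $1/N$ with feedback.

Several ingredients have antecedents. Density weights in binary regression appear in [8]. For independent data and inverse-density weighting, [9] shows that rates depend on the relative tails of regressor and noise. The probability behind our first lower bound is, for a white input, an equicorrelated Gaussian orthant probability, whose polynomial decay is known [10]. Geometric scales and a logarithmic penalty at finite variance occur in one-bit mean estimation [11], where the samples are independent and the penalty persists under adaptation. To our knowledge, the minimax rates obtained here are new.

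Section II states the problem. Gaussian inputs are studied in section III and designed inputs in section IV. Section V evaluates the bounds on an example, and section VI concludes.

## II. PROBLEM STATEMENT

Let $n\ge1$, $d=n+1$ and $x_t=(u_t,\dots,u_{t-n})^T$. For $t=1,\dots,N$ the system is

$$y_t=\theta^Tx_t+v_t,\qquad s_t=\operatorname{sgn}(y_t-C), \tag{1}$$

with $\operatorname{sgn}(0)=1$. The user generates a random element $U$. In an *open-loop* experiment the input is a function of $U$. In a *feedback* experiment $u_t$ may also depend on $s_1,\dots,s_{t-1}$. An estimator is any function $\hat\theta$ of $(U,s_1,\dots,s_N)$ with values in $\mathbb R^d$.

The following assumptions hold throughout:

- **A.1** The order $n$ and the threshold $C$ are known, and $\|\theta\|=1$.
- **A.2** The noise is stationary, zero mean and independent of $U$, with $\mathbb E v_t^2\le\sigma^2$ for a given $\sigma>0$.

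Let $\mathcal V$ be the class of noises satisfying **A.2**, and $\mathcal G$ the subclass in which each $v_t$ has law $\mathcal N(0,\sigma^2)$. For a class $\mathcal C$ define

$$r_N(\hat\theta,\mathcal C)=\sup_{\|\theta\|=1}\ \sup_{v\in\mathcal C}\mathbb E\|\hat\theta-\theta\|^2,\qquad r_N(\mathcal C)=\inf_{\hat\theta}r_N(\hat\theta,\mathcal C).$$

The **objective** is to determine these quantities as $N\to\infty$.

The correlation estimate $\hat\theta_c$ of [1, eqs. (14), (20)] is the unit vector in the direction of

$$\hat R^{-1}\frac1N\sum_{t=1}^Nx_ts_t,\qquad \hat R=\frac1N\sum_{t=1}^Nx_tx_t^T. \tag{2}$$

We set $\hat\theta_c=0$ when this direction is undefined.

*Remark 1:* In [1] the noise is only required to be uncorrelated with the input. Our lower bounds apply to that larger class. Our upper bounds use independence.

The letters $c$ and $K$ denote positive constants which may change from line to line. They may depend on $n$, $C$, $\sigma$ and the input spectrum or power, but not on $N$, $\theta$ or the noise. All bounds are for $N$ large enough. We will often use, for $T\ne0$, $\alpha>0$ and a unit vector $e$,

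$$\Big\|\frac{T}{\|T\|}-e\Big\|\le\frac{2\|T-\alpha e\|}{\max(\alpha,\|T\|)}. \tag{3}$$

This follows by inserting $T/\alpha$, or $\alpha e/\|T\|$, and applying the triangle inequality.

## III. IDENTIFICATION WITH A GAUSSIAN INPUT

This section uses a complementary assumption:

- **A.3** The input is open-loop, stationary, zero mean and Gaussian, with a spectral density between two constants $0<f_-\le f_+<\infty$. The matrix $R=\mathbb E[x_tx_t^T]$ is known.

The density is normalized so that all covariance matrices of input samples have eigenvalues in $[f_-,f_+]$. Let $\lambda$ be the smallest eigenvalue of $R$, with unit eigenvector $\theta_0$, and put

$$S=\lambda/\sigma^2,\qquad C_0=|C|/\sqrt\lambda .$$

Thus $S$ is the smallest signal to noise ratio over all systems. For a white input every system has this ratio.

### A. Principle

Let $k=1+n/4$ and $w(z)=e^{z/4}(1+z)^{-k}$. The proposed algorithm computes

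$$T=\frac1N\sum_{t=1}^Nw(x_t^TR^{-1}x_t)\,R^{-1}x_t\,s_t. \tag{4}$$

With $\tau=(\ln N)/\sqrt N$, it returns $\hat\theta_w=T/\|T\|$ if $\|T\|>\tau$, and $\hat\theta_w=0$ otherwise. It uses neither $\sigma$ nor $C$.

The first lemma is a weighted form of Bussgang's identity.

**Lemma 1:** Let $g\sim\mathcal N(0,I_d)$, $\|e\|=1$ and $a\in\mathbb R$. Then

$$\mathbb E[g\operatorname{sgn}(e^Tg-a)]=\sqrt{2/\pi}\,\exp(-a^2/2)\,e, \tag{5}$$

$$\mathbb E[w(\|g\|^2)\,g\operatorname{sgn}(e^Tg-a)]=\beta(a)\,e,\qquad \beta(a)\ge c\,\frac{\exp(-a^2/4)}{(1+a^2)^{k}}. \tag{6}$$

*Proof:* Rotate so that $e^Tg=g_1$. The other coordinates of both expectations vanish by symmetry. Averaging over $g_1\mapsto-g_1$ gives

$$\beta(a)=\mathbb E\big[w(\|g\|^2)|g_1|\mathbf 1\{|g_1|>|a|\}\big].$$

The same formula with $w=1$ gives (5). For (6), restrict the expectation to $a^2<g_1^2\le a^2+1$ and $g_2^2+\dots+g_d^2\le1$. On this set $w\ge e^{a^2/4}(3+a^2)^{-k}$, and the integral of $|g_1|$ over it is a positive constant times $e^{-a^2/2}$. ∎

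The second lemma is a variance inequality of a known type (compare [12]).

**Lemma 2:** Under **A.3**, all square integrable variables $\xi_t=\xi_t(x_t)$ satisfy

$$\operatorname{Var}\sum_t\xi_t\le\kappa\sum_t\operatorname{Var}\xi_t,\qquad \kappa=df_+/\lambda.$$

*Proof:* Let $H$ be the linear span of $u_{1-n},\dots,u_N$, and $\Pi_t$ the orthogonal projection onto the span of the entries of $x_t$. Each input sample belongs to at most $d$ regressors. Hence, for $\zeta\in H$,

$$\sum_t\mathbb E(\Pi_t\zeta)^2\le\frac d\lambda\sum_j(\mathbb E\zeta u_j)^2\le\kappa\,\mathbb E\zeta^2 .$$

The $m$-th Wiener chaos is isometric to the $m$-th symmetric tensor power of $H$, and $\mathbb E[\,\cdot\,|x_t]$ acts on it as $\Pi_t^{\otimes m}$ [13, Ch. 4]. For $m\ge1$ we have $\sum_t\Pi_t^{\otimes m}\preceq\sum_t\Pi_t\otimes I^{\otimes(m-1)}\preceq\kappa I$. So every centered square integrable function $X$ of the input satisfies $\sum_t\mathbb E(\mathbb E[X|x_t])^2\le\kappa\,\mathbb EX^2$.

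Center the $\xi_t$ and take $X=\sum_t\xi_t$. Then

$$\mathbb EX^2=\sum_t\mathbb E\big[\xi_t\,\mathbb E[X|x_t]\big]\le\Big(\sum_t\mathbb E\xi_t^2\Big)^{1/2}(\kappa\,\mathbb EX^2)^{1/2}.\qquad∎$$

In particular $\mathbb E\|\hat R-R\|^2\le K/N$.

We can now bound both errors for a fixed noise path. Define

$$q=\frac1{\lambda N}\sum_{t=1}^N(C-v_t)^2,\qquad \Lambda(q)=(1+q)^{2k}e^{q/2}.$$

**Lemma 3:** Under **A.1**–**A.3**,

$$\mathbb E\big[\|\hat\theta_w-\theta\|^2\,\big|\,v\big]\le\mathbf 1\Big\{\Lambda(q)\ge\frac{cN}{\ln^2N}\Big\}+K\min\Big(\frac{\Lambda(q)}N,\frac1{\ln^2N}\Big), \tag{7}$$

$$\mathbb E\big[\|\hat\theta_c-\theta\|^2\,\big|\,v\big]\le K\min(1,e^q/N). \tag{8}$$

*Proof:* We consider $\hat\theta_w$ and then $\hat\theta_c$.

• Put $\nu=\|R^{1/2}\theta\|\in[\sqrt\lambda,\sqrt{f_+}]$. Apply Lemma 1 with $g=R^{-1/2}x_t$, the unit vector $R^{1/2}\theta/\nu$ and $a_t=(C-v_t)/\nu$. This gives

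$$\mathbb E[T|v]=\alpha\theta,\qquad \alpha=\frac1{\nu N}\sum_t\beta(a_t).$$

The function $\Lambda^{-1/2}$ is decreasing and log-convex, and the average of the $a_t^2$ is at most $q$. By (6) and Jensen's inequality, $\alpha^{-2}\le K\Lambda(q)$.

Let $D=\|T-\alpha\theta\|$. Since $4k=d+3$,

$$\mathbb E\big[w(\|g\|^2)^2\|g\|^2\big]=K\int_0^\infty\frac{\rho^{d+1}\,d\rho}{(1+\rho^2)^{2k}}<\infty .$$

Lemma 2, applied to each coordinate with $v$ fixed, therefore gives $\mathbb E[D^2|v]\le K/N$.

If $\|T\|>\tau$ we use (3). If $\|T\|\le\tau$ the error equals 1, and either $\alpha\le2\tau$ or $D\ge\alpha/2$. In every case

$$\|\hat\theta_w-\theta\|^2\le\mathbf 1\{\alpha\le2\tau\}+4D^2/\max(\alpha,\tau)^2 .$$

This proves (7).

• Let $T_0$ be (4) with $w=1$. In the same way, its conditional mean is $\alpha_0\theta$ with $\alpha_0\ge ce^{-q/2}$, and its conditional variance is at most $K/N$. The vector (2) equals $\hat R^{-1}RT_0$. Outside an event of probability at most $K/N$ we have $\|\hat R-R\|\le\lambda/2$, and then

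$$\|\hat R^{-1}RT_0-\alpha_0\theta\|\le K\big(\|T_0-\alpha_0\theta\|+\alpha_0\|\hat R-R\|\big).$$

Inequality (3) and $\|\hat\theta_c-\theta\|\le2$ give (8). ∎

### B. Geometric interpretation and lower bounds

In Lemma 1 all the signal comes from the two tails $|g_1|>|a|$, whose mass is about $e^{-a^2/2}$. These tails contain data up to $a^2\approx2\ln N$. The unweighted correlation loses them at $a^2\approx\ln N$, because the center of the cloud contributes a fluctuation of size $N^{-1/2}$. The weight $w$ is roughly the inverse square root of the Gaussian density, and it amplifies the tails while keeping the variance finite.

The next lemma turns these two levels into lower bounds. Let $E(b)$ be the event that $v_t-C\ge\sqrt\lambda\,b$ for all $1\le t\le N$, or that $v_t-C\le-\sqrt\lambda\,b$ for all $1\le t\le N$.

**Lemma 4:** Assume **A.1**–**A.3**. For every noise in $\mathcal V$ and every estimator,

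$$\max_{\theta=\pm\theta_0}\mathbb E\|\hat\theta-\theta\|^2\ge\Big(1-\frac1{\sqrt{\pi\ln N}}\Big)\,\mathbb P\big(E(\sqrt{2\ln N})\big). \tag{9}$$

Moreover, there is a constant $K_0$ such that

$$\max_{\theta=\pm\theta_0}\mathbb E\|\hat\theta_c-\theta\|^2\ge\tfrac18\,\mathbb P\big(E(\sqrt{\ln N+K_0})\big). \tag{10}$$

*Proof:* Run the systems $\pm\theta_0$ with the same $U$ and the same noise, and call their outputs $s_t^\pm$. On $E(b)$ let $\eta$ be the common sign of the $v_t-C$. Then $s_t^+=s_t^-=\eta$ whenever $|\theta_0^Tx_t|<\sqrt\lambda\,b$.

• Take $b=\sqrt{2\ln N}$. By the union bound, the last inequality fails for some $t$ with probability at most

$$\frac{2Ne^{-b^2/2}}{\sqrt{2\pi}\,b}=\frac1{\sqrt{\pi\ln N}}.$$

This event is independent of $E(b)$. On $E(b)$ and outside this event, both systems give the same $\hat\theta$. The average of the two squared errors is then $1+\|\hat\theta\|^2\ge1$, which proves (9).

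• Take $b^2=\ln N+K_0$ and $\bar x=N^{-1}\sum_tx_t$. On $E(b)$,

$$\Big\|\frac1N\sum_tx_ts_t^\pm-\eta\bar x\Big\|\le\Delta:=\frac2N\sum_t\|x_t\|\mathbf 1\{|\theta_0^Tx_t|\ge\sqrt\lambda\,b\}.$$

The component of $x_t$ along $\theta_0$ is independent of the orthogonal component. Hence $\mathbb E\Delta\le Ke^{-b^2/2}=Ke^{-K_0/2}N^{-1/2}$, with $K$ independent of $K_0$.

Put $\chi=3f_+/\lambda$. Each of the following input events has probability at least $0.9$:

1. $\|\bar x\|\ge c_1N^{-1/2}$ for a small constant $c_1$, since the first entry of $\bar x$ is Gaussian with variance at least $f_-/N$.
2. $\|\hat R-R\|\le\lambda/2$, in which case $\hat R$ has condition number at most $\chi$.
3. $\Delta\le c_1N^{-1/2}/(4\chi)$, provided $K_0$ is large.

On these events and $E(b)$, both vectors (2) lie within $\|\hat R^{-1}\bar x\|/4$ of $\eta\hat R^{-1}\bar x$. By (3) the two estimates are at distance at most 1 from each other. The two systems are at distance 2, so the two errors sum to at least 1. The average of their squares is thus at least $1/4$, and (10) follows. ∎

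We also need a periodic form of the van Trees inequality [14]. Let $\theta(\omega)=(\cos\omega,\sin\omega,0,\dots,0)^T$, with $\omega$ uniform on $[0,2\pi)$, and let $\theta'=d\theta/d\omega$.

**Lemma 5:** Suppose the $v_t$ are independent of each other and of $U$, with a common $C^1$ distribution function $F$ such that $F'^2\le I_0F(1-F)$. Every experiment, with or without feedback, and every estimator satisfy

$$\mathbb E\|\hat\theta-\theta(\omega)\|^2\ge\frac1{1+\mathcal I},\qquad \mathcal I=I_0\,\mathbb E\sum_t(\theta'^Tx_t)^2\mathbf 1\{F'(C-\theta^Tx_t)>0\}.$$

*Proof:* We may assume that $\mathcal I<\infty$ and, by projection, that $\|\hat\theta\|\le1$. Given $U$, the probability $p_\omega(s)$ of an output sequence is periodic and $C^1$ in $\omega$. Its derivative vanishes wherever $p_\omega(s)=0$.

The score $\ell=\partial_\omega p_\omega/p_\omega$ is a sum of martingale differences. Their conditional variances are $(\theta'^Tx_t)^2F'^2/(F(1-F))$, with $F$ and $F'$ evaluated at $C-\theta^Tx_t$ and $0/0=0$. Hence $\mathbb E\ell^2\le\mathcal I$.

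Integrate by parts in $\omega$ and use $\theta''=-\theta$. This gives

$$m:=\mathbb E[\hat\theta^T\theta]=\mathbb E[\ell\,\hat\theta^T\theta'],\qquad\text{so}\qquad m^2\le\mathcal I\,\mathbb E(\hat\theta^T\theta')^2.$$

Since $\theta$ and $\theta'$ are orthonormal, the error is at least $(1-m)^2+m^2/\mathcal I\ge1/(1+\mathcal I)$. If $\mathcal I=0$, then $m=0$ and the error is at least 1. ∎

For white Gaussian noise we may take $I_0=\sigma^{-2}$, by the Cauchy–Schwarz inequality applied to $\sigma^2F'(z)=\operatorname{cov}(v_t,\mathbf 1\{v_t>z\})$. Every experiment and estimator therefore satisfy

$$r_N(\hat\theta,\mathcal V)\ge r_N(\hat\theta,\mathcal G)\ge\Big(1+2\sigma^{-2}\,\mathbb E\sum_{t=1-n}^Nu_t^2\Big)^{-1}. \tag{11}$$

### C. Analysis

Define, for real $N>1$,

$$\delta(N)=\exp\Big(-\frac S2\big(\sqrt{2\ln N}-C_0\big)^2\Big)=N^{-S}\,e^{SC_0\sqrt{2\ln N}-SC_0^2/2}.$$

**Theorem 1:** Assume **A.1**–**A.3**.

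(i) If $S>1$, then $c/N\le r_N(\mathcal G)\le r_N(\hat\theta_w,\mathcal G)\le K/N$. If $S\le1$, then

$$\frac{c\,\delta(N)}{\sqrt{\ln N}}\le r_N(\mathcal G)\le r_N(\hat\theta_w,\mathcal G)\le K(\ln N)^{(n+9)/2}\,\delta(N). \tag{12}$$

(ii) If $S>2$, then $c/N\le r_N(\hat\theta_c,\mathcal G)\le K/N$. If $S\le2$, then

$$\frac{c\,\delta(\sqrt N)}{\sqrt{\ln N}}\le r_N(\hat\theta_c,\mathcal G)\le K\sqrt{\ln N}\;\delta(\sqrt N). \tag{13}$$

(iii) The lower bounds in (12) and (13) remain true when $\mathcal G$ is replaced by its subclass of Gaussian AR(1) noises. They also hold for one fixed ergodic Markov noise in $\mathcal G$, whose law may be known to the estimator.

*Proof:* We prove the lower bounds, then the upper bounds on each side of the transitions.

• The bounds $c/N$ follow from (11). Next take the constant noise $v_t=V\sim\mathcal N(0,\sigma^2)$. For large $b$,

$$\mathbb P(E(b))=\mathbb P(|V-C|\ge\sqrt\lambda\,b)\ge\frac cb\,e^{-S(b-C_0)^2/2}. \tag{14}$$

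Lemma 4 now gives the lower bounds in (12) and (13). Adding $K_0$ to $b^2$ changes the right side of (14) only by a bounded factor.

For (iii), fix $N$ and let the AR(1) coefficient tend to 1 with the variance held at $\sigma^2$. The vector $(v_1,\dots,v_N)$ converges in law to $(V,\dots,V)$, which gives probability zero to the boundary of $E(b)$. So $\mathbb P(E(b))$ converges to the probability in (14).

For a fixed noise, let $\varphi$ be the density of $\mathcal N(0,\sigma^2)$. Consider the chain which, from state $z$, jumps with probability $e^{-z^4}$ and otherwise stays at $z$. At a jump, the new state $z'$ is drawn from the density proportional to $e^{-z'^4}\varphi(z')$. This chain is irreducible, aperiodic and reversible with respect to $\varphi$, so its stationary version is an ergodic member of $\mathcal G$.

If $|v_1-C|\ge\sqrt\lambda\,b$ with $b^2\ge\ln N$, a jump occurs before time $N$ with probability at most $N\exp(-\lambda^2(b-C_0)^4)=o(1)$. The lower bound in (14) therefore holds for this chain too.

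• Put $Z_t=|C-v_t|/\sqrt\lambda$, so that $q$ is the average of the $Z_t^2$. For every noise in $\mathcal G$, the density of $Z_t$ is at most $Ke^{-S(z-C_0)^2/2}$. Whatever the dependence, Jensen's inequality gives

$$\mathbb E\,G(q)\le\mathbb E\,G(Z_1^2)\qquad\text{for every convex }G\ge0. \tag{15}$$

Suppose $S>1$ and choose $1<\gamma<S$. The function $\Lambda^\gamma$ is convex, so $\mathbb E\Lambda(q)^\gamma\le K$. By (7) and Markov's inequality,

$$r_N(\hat\theta_w,\mathcal G)\le K(\ln^2N/N)^\gamma+K/N\le K/N.$$

If $S>2$, then (15) gives $\mathbb Ee^q\le K$, and (8) gives $r_N(\hat\theta_c,\mathcal G)\le K/N$.

• Finally let $\mu\in\{1/2,1\}$, $S\le2\mu$ and $b^2=(\ln N)/\mu$. Define the convex function

$$G(z)=\begin{cases}e^{\mu(z-b^2)},& z\le b^2,\\ 1+\mu(z-b^2),& z>b^2.\end{cases}$$

It dominates $\min(1,e^{\mu z}/N)$. We bound $\mathbb E\,G(Z_1^2)$ by splitting the integral at $Z_1=b$.

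On $[0,b]$ the exponent $\mu z^2-S(z-C_0)^2/2$ is nondecreasing, so the integrand is at most $Ke^{-S(b-C_0)^2/2}$. At $z=b+h$ with $h>0$, we have $G(z^2)=1+\mu(2bh+h^2)$ and $(z-C_0)^2\ge(b-C_0)^2+h^2$. Integrating and using (15), we obtain

$$\mathbb E\min(1,e^{\mu q}/N)\le Kb\,e^{-S(b-C_0)^2/2}. \tag{16}$$

With $\mu=1$, (8) and (16) give the upper bound in (13).

The right side of (7) is at most $K\min(1,\Lambda(q)\ln^2N/N)$. Separating the cases $q\le2\ln N$ and $q>2\ln N$, this is at most

$$K(\ln N)^{2k+2}\min(1,e^{q/2}/N).$$

Now (16) with $\mu=1/2$ gives the upper bound in (12), since $2k+5/2=(n+9)/2$. ∎

*Remark 2:* The analysis in [1] assumes a fixed positive floor on the norm of the unnormalized estimate, and it deduces the mixing of the output from that of the input alone. Theorem 1 shows that, once every data record is counted, the rate $\mathcal O(N^{-1})$ fails for $S<1$, whatever is returned below the floor. It also fails at exactly 0 dB when $C\ne0$.

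When only the variance is bounded, the same algorithm is optimal including the constant.

**Theorem 2:** Assume **A.1**–**A.3**. For every $S>0$,

$$\lim_{N\to\infty}(\ln N)\,r_N(\mathcal V)=\lim_{N\to\infty}(\ln N)\,r_N(\hat\theta_w,\mathcal V)=\frac1{2S}.$$

*Proof:*

• Let $B=|C|+\sqrt{2\lambda\ln N}$. Take a constant noise equal to $B$ or $-B$, each with probability $\sigma^2/(2B^2)$, and equal to 0 otherwise. It belongs to $\mathcal V$, and (9) gives

$$r_N(\mathcal V)\ge\Big(1-\frac1{\sqrt{\pi\ln N}}\Big)\frac{\sigma^2}{B^2}=\frac{1-o(1)}{2S\ln N}. \tag{17}$$

• The second term of (7) is at most $K/\ln^2N$. The event in the first term forces $q\ge(2-o(1))\ln N$. Since $\sqrt{\lambda q}\le|C|+(N^{-1}\sum_tv_t^2)^{1/2}$, it forces

$$N^{-1}\sum_tv_t^2\ge(2-o(1))\lambda\ln N.$$

By Markov's inequality this has probability at most $(1+o(1))/(2S\ln N)$, uniformly over $\mathcal V$. ∎

## IV. IDENTIFICATION WITH A DESIGNED INPUT

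We now replace **A.3** by a power constraint, with $W>0$ fixed:

- **A.4** $\mathbb E\sum_{t=1-n}^Nu_t^2\le WN$ for every $\theta$ and every noise in $\mathcal V$.

Let $r_N^{\rm ol}$ and $r_N^{\rm fb}$ be the infima of $r_N(\mathcal V)$ over the open-loop and the feedback experiments satisfying **A.4**.

### A. Principle

The regressors $x_d,x_{2d},\dots,x_{Md}$, with $M=\lfloor N/d\rfloor$, use disjoint blocks of input samples. We can therefore set $x_{id}=A_ig_i$, where the $g_i$ are independent $\mathcal N(0,I_d)$ vectors and the $A_i$ are amplitudes. All other inputs are zero.

Fix the noise, and consider a set of blocks at amplitude $L$. By (5), the average of $g_is_{id}$ over these blocks has mean $\alpha\theta$ with $\alpha>0$. By Jensen's inequality,

$$\alpha\ge\sqrt{2/\pi}\,e^{-1/2}>2/5\quad\text{if the average of }(C-v_{id})^2\text{ is at most }L^2. \tag{18}$$

Both algorithms below use amplitudes $L_j=2^jL_0$ for $0\le j\le J=\lceil\log_4N\rceil$, and form a correlation $T_j$ at each amplitude. They return $T_j/\|T_j\|$ for the first $j$ such that $\|T_j\|\ge1/5$, and 0 if there is none.

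*Open-loop algorithm.* Let $L_0=2|C|+\sqrt W$, and set

$$p_0=\frac{W}{2L_0^2},\qquad p_j=\frac{W}{2JL_j^2}\quad(1\le j\le J).$$

These numbers sum to less than 1. Independently for each block and of the $g_i$, take $A_i=L_j$ with probability $p_j$, and $A_i=0$ otherwise. Since $\mathbb EA_i^2=W$, **A.4** holds. Define

$$T_j=\frac1{Mp_j}\sum_{i=1}^M\mathbf 1\{A_i=L_j\}\,g_is_{id}.$$

*Feedback algorithm.* Let $L_0^2=C^2+\sigma^2$ and $\varepsilon=\min\big(1/(2d),\,W/(6dL_0^2)\big)$. Stage $j$ uses the next $m_j=\lfloor\varepsilon N2^{-j}\rfloor$ blocks at amplitude $L_j$, and $T_j$ is the average of $g_is_{id}$ over these blocks. The input is switched off after the first stage with $\|T_j\|\ge1/5$. The stages take at most $2d\varepsilon N\le N$ samples in total.

### B. Analysis

**Theorem 3:** Assume **A.1**, **A.2** and **A.4**. For all large $N$,

$$\frac1{320}\,\frac{\sigma^2\ln N}{WN}\le r_N^{\rm ol}\le3200\,d^2\,\frac{\sigma^2\ln N}{WN},\qquad \frac cN\le r_N^{\rm fb}\le\frac KN .$$

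*Proof:* The lower bound on $r_N^{\rm fb}$ follows from (11). The other three bounds are proved in turn.

• *Open-loop lower bound.* Put $J'=\lfloor\log_4(N/\ln N)\rfloor$ and $b_j=2^j(|C|+\sigma)$ for $1\le j\le J'$. Let regime $j$ be the sequence of independent samples with distribution function

$$F_j(z)=\sin^2\frac{\pi(z-C-b_j)}{2b_j},\qquad C+b_j\le z\le C+2b_j .$$

Extended by 0 and 1, this function is $C^1$ and satisfies $F_j'^2=(\pi/b_j)^2F_j(1-F_j)$.

Choose the whole noise path as follows. With probability $\epsilon_j=\sigma^2/(18J'b_j^2)$ it is regime $j$, and with the same probability it is the negative of regime $j$. Otherwise it is zero. This noise is stationary and symmetric. Since $|v_t|\le3b_j$ in regime $j$, its variance is at most $\sigma^2$, so it belongs to $\mathcal V$.

Apply Lemma 5 in regime $j$, and call the resulting quantity $\mathcal I_j$. Write $\rho_t^2=u_t^2+u_{t-1}^2$. In open loop, $x_t$ is independent of $\omega$ and of the regime. The substitution $z=-\theta(\omega)^Tx_t$ gives

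$$\frac1{2\pi}\int_0^{2\pi}(\theta'^Tx_t)^2\,\mathbf 1\{b_j<-\theta^Tx_t<2b_j\}\,d\omega=\frac1\pi\int_{b_j}^{2b_j}\sqrt{(\rho_t^2-z^2)_+}\,dz\le\frac{\rho_tb_j}\pi\mathbf 1\{\rho_t>b_j\}.$$

The $b_j$ smaller than $\rho_t$ sum to at most $2\rho_t$. Therefore

$$\sum_jb_j^2\,\mathcal I_j\le2\pi\,\mathbb E\sum_t\rho_t^2\le4\pi WN. \tag{19}$$

Also $\sum_jb_j^2=o(N)$. By Lemma 5, the Cauchy–Schwarz inequality and (19), the error of any estimator, averaged over $\omega$, is at least

$$\sum_j\frac{\epsilon_j}{1+\mathcal I_j}\ge\frac{\sigma^2}{18J'}\cdot\frac{J'^2}{\sum_jb_j^2(1+\mathcal I_j)}\ge\frac{(1-o(1))\,\sigma^2\ln N}{72\pi\ln4\cdot WN}.$$

The $o(1)$ does not depend on the input, and $72\pi\ln4<320$.

• *Open-loop upper bound.* Write $\mathbb E[T_j|v]=\alpha_j\theta$ and $D_j=\|T_j-\alpha_j\theta\|$. Given $v$ the blocks are independent, so $\mathbb E[D_j^2|v]\le d/(Mp_j)$.

Let $\bar v^2=M^{-1}\sum_iv_{id}^2$, and let $j^*$ be the least integer $j\ge0$ with $2^jL_0\ge|C|+\bar v$. If $j^*\ge1$, then $\bar v>|C|$, and minimality gives $2^{j^*}L_0<4\bar v$.

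Suppose first that $j^*\le J$, so that $\alpha_{j^*}>2/5$ by (18). If an index $j\le j^*$ is selected, (3) bounds the squared error by $100D_j^2$. Otherwise $D_{j^*}>1/5$, and the squared error is at most $4\le100D_{j^*}^2$. In both cases it is at most $100\sum_{j\le j^*}D_j^2$. Since $\sum_{1\le j\le j^*}L_j^2\le22\bar v^2$, we obtain

$$\mathbb E\big[\|\hat\theta-\theta\|^2\,\big|\,v\big]\le\frac{200\,dL_0^2+4400\,dJ\bar v^2}{MW}. \tag{20}$$

If $j^*>J$, then $\bar v^2>NW/4$. The right side of (20) then exceeds 4, so (20) still holds.

Take expectations, and use $\mathbb E\bar v^2\le\sigma^2$, $M\sim N/d$ and $4400/\ln4<3200$.

• *Feedback upper bound.* Define every $T_j$ as if the input were never switched off, and define $D_j$ as above. Given $v$, the stages are independent, and

$$\mathbb E[D_j^2|v]\le d/m_j,\qquad \mathbb E[D_j^4|v]\le K/m_j^2 .$$

Since $2^J\le2\sqrt N$, we have $m_j\ge cN2^{-j}$ for all $j\le J$.

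Let $B_j=\{\|T_j\|<1/5\}$, and let $B_{-1}$ be the sure event. By (18), $B_j$ implies that $D_j>1/5$ or that the average of $(C-v_{id})^2$ over stage $j$ exceeds $L_j^2$. This average has expectation at most $L_0^2$. Markov's inequality gives

$$\mathbb P(B_j)\le4^{-j}+K4^jN^{-2}\le K4^{-j}. \tag{21}$$

Stage $j$ is run only on $B_{j-1}$, which is independent of the Gaussian vectors of that stage. By the first bound in (21), the expected energy is at most

$$\sum_{j=0}^Jdm_jL_j^2\,\mathbb P(B_{j-1})\le d\varepsilon NL_0^2\big(5+K8^JN^{-2}\big)\le WN,$$

because $8^JN^{-2}\to0$. So **A.4** holds.

Finally, (3) bounds the squared error by $\mathbf 1_{B_J}+100\sum_j\mathbf 1_{B_{j-1}}D_j^2$. Given $v$, the event $B_{j-1}$ is independent of $D_j$. Hence (21) yields

$$\mathbb E\|\hat\theta-\theta\|^2\le K4^{-J}+K\sum_{j=0}^J4^{-j}\,\frac{2^j}N\le\frac KN.\qquad∎$$

*Remark 3:* The unfavorable noises in Theorems 2 and 3 depend on $N$, and they draw their regime only once. Redrawing the regime with probability $N^{-2}$ at each instant makes them geometrically mixing. With probability at least $1-1/N$ no redraw occurs during the experiment, so the same asymptotic lower bounds hold. A mixing assumption without a uniform rate therefore does not improve these results.

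## V. NUMERICAL EXAMPLE

Consider the system used in [1], with impulse response $(1,-0.7,4,-2.8)$ and threshold 1, driven here by a white Gaussian input of unit variance. After normalization, $\lambda=1$, $C\approx0.199$, and $\theta_0$ may be taken to be this system.

The table evaluates (9) for a constant Gaussian noise, and (17) for bounded variance. The entries are lower bounds on the worst-case mean-square error of every estimator. They are computed from the formulas and rounded down, without simulation.

| Noise class | $N=5000$ | $N=10^5$ | $N=10^8$ |
|---|---|---|---|
| $\mathcal G$, $S=1/4$ (−6 dB) | 0.032 | 0.014 | 0.0021 |
| $\mathcal V$, $S=1$ (0 dB) | 0.043 | 0.033 | 0.022 |

Across the table, a rate $N^{-1}$ would divide the error by $20\,000$. The two bounds are divided by only about 15 and 2.

## VI. CONCLUSION

Minimax rates have been obtained for FIR identification from binary outputs in stationary noise that is independent of the input and has unrestricted memory. With a Gaussian input satisfying **A.3** and a Gaussian noise marginal, the optimal exponent is $\min(1,S)$. The correlation algorithm needs twice the signal to noise ratio to reach a given exponent, and a weighted correlation removes this loss. With a variance bound alone, the optimal error is of order $1/\ln N$ for such inputs. Under an expected power constraint it is of order $(\ln N)/N$ in open loop and $1/N$ with feedback.

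The logarithmic factors in Theorem 1 are not determined, so the rate $N^{-1}$ is undecided at the two transition points when $C=0$. The sharp dependence on $n$ in Theorem 3, and feedback under an almost sure energy bound, are also left open.

## REFERENCES

[1] A. Mestrah, H. Oualla, M. Pouliquen, and E. Pigeon. An identification algorithm for FIR systems from binary output measurements. *International Conference on Control, Decision and Information Technologies, Rome*, 2023. hal-04131670.

[2] L.Y. Wang, J.F. Zhang, and G. Yin. System identification using binary sensors. *IEEE Transactions on Automatic Control*, 48(11):1892–1907, 2003.

[3] J. Guo and Y. Zhao. Recursive projection algorithm on FIR system identification with binary-valued observations. *Automatica*, 49(11):3396–3401, 2013.

[4] L.Y. Wang and G. Yin. Quantized identification with dependent noise and Fisher information ratio of communication channels. *IEEE Transactions on Automatic Control*, 55(3), 2010.

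[5] J. Guo, Y. Wang, W. Xue, Y. Zhao, and J.F. Zhang. Binary identification of FIR systems under nonstationary noise with unknown distributions. arXiv:2612.39257, 2026.

[6] J.J. Bussgang. Crosscorrelation functions of amplitude-distorted Gaussian signals. Technical Report 216, MIT Research Laboratory of Electronics, 1952.

[7] Y. Plan, R. Vershynin, and E. Yudovina. High-dimensional estimation with geometric constraints. *Information and Inference*, 6(1):1–40, 2017.

[8] P.A. Ruud. Consistent estimation of limited dependent variable models despite misspecification of distribution. *Journal of Econometrics*, 32(1):157–187, 1986.

[9] S. Khan and E. Tamer. Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78(6):2021–2042, 2010.

[10] D. Pinasco, E. Smucler, and I. Zalduendo. Orthant probabilities and the attainment of maxima on a vertex of a simplex. arXiv:2004.04682, 2020.

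[11] I. Lau and J. Scarlett. Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796, 2026.

[12] M. Beśka and Z. Ciesielski. Gebelein's inequality and its consequences. *Banach Center Publications*, 72:11–23, 2006.

[13] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[14] R.D. Gill and B.Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1(1–2):59–79, 1995.
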